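# Undecidability of the $Nw$ limit for death-birth games on symmetric families of graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Results on evolutionary games in structured populations usually rest on two limits, weak selection and large population size. Sample and Allen asked whether the $Nw$ limit, in which the population becomes large first, is tractable on general graphs. For death-birth updating we show that it is undecidable, on a class of graph families for which the opposite order, the $wN$ limit, reduces to finite linear algebra. Each family is given by a finite, permutation-invariant template, in which edge weights or vertex degrees may grow exponentially in a power of the index.

Outside a detectable degenerate case, an algorithm decides which strategy of a rational game is favored in the $wN$ limit. In contrast, fix any game with $a>d$ and $a+b<c+d$, such as any Prisoner's Dilemma. Then no algorithm decides whether $A$ is favored in the $Nw$ limit, either over $B$ or over a neutral mutation. If also $3a+b>c+3d$, as for benefit-to-cost ratios above 2, this holds for unweighted graphs.

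## 1 Introduction

Evolutionary graph theory asks how population structure affects the success of a strategy. Its best-known answers, such as the benefit-to-cost rule for regular graphs (Ohtsuki et al. 2006; Chen 2013), involve both weak selection and large population size. Jeong et al. (2014) distinguished the $wN$ limit, where selection becomes weak first, from the $Nw$ limit, where the population becomes large first. Sample and Allen (2017) defined both limits precisely and analyzed them for the well-mixed Moran process. They left open whether the $Nw$ limit is tractable for games on general graphs.

Much is now known when weak selection comes first. On any weighted graph, the first-order effect of selection can be computed from coalescence times in polynomial time (Allen et al. 2017; McAvoy and Allen 2021; McAvoy 2026). The other order describes a small but fixed fitness effect in a very large population. It has been treated for particular structures, including cycles (Jeong et al. 2014) and lattices of dimension at least three (Cox et al. 2013). Ibsen-Jensen et al. (2015) proved that computing fixation probabilities on a given finite structure is PSPACE-hard under nonweak selection. Their result leaves room for a general formula in the $Nw$ limit, since both limits might simplify the problem.

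Here we show that no computable general criterion exists. Such a statement depends on how families of graphs are specified: if arbitrary programs are allowed, every nontrivial question about the limit is undecidable for trivial reasons. We therefore use highly symmetric families, described by finite *templates*, for which the $wN$ limit can be computed. Table 1 summarizes the results.

**Table 1.** Deciding $\rho_A>\rho_B$, or $\rho_A>1/N$, from a template under death-birth updating.

| Limit | Graphs | Games | Result |
|---|---|---|---|
| $wN$ | weighted or unweighted | rational, nondegenerate | decidable |
| $Nw$ | weighted | any fixed game with $a>d$, $a+b<c+d$ | undecidable |
| $Nw$ | unweighted | any fixed game with $3a+b>c+3d$, $a+b<c+d$ | undecidable |

Noncomputability is known for deterministic game dynamics with many strategies (Grim 1997; Hirota 2026). Here there are two strategies, the game is fixed, and every update is nearly neutral. The symmetry of the graphs also leaves no built-in tape on which to run a machine. Instead, rare fluctuations of the population search through approximate multiplication tables of finite groups, and the outcome of this search determines which strategy fixes.

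Sections 2 and 3 give the model and the limits. Section 4 treats an example that explains the mechanism. Section 5 analyzes the $wN$ limit and then the $Nw$ limit.

## 2 Model

The population occupies the $N$ vertices of a connected undirected graph without loops, with edge weights $\omega_{xy}\ge0$. Put $p_{xy}=\omega_{xy}/\sum_z\omega_{xz}$. Each individual has type $A$ or $B$, written $\xi_x=1$ or $0$. The game is

$$
\begin{array}{c|cc} &A&B\\ \hline A&a&b\\ B&c&d\end{array}
$$

The payoff $f_x$ is the average, with weights $p_{xy}$, of the payoffs that $x$ receives against its neighbors. Fitness is $F_x=1+wf_x$, where $w>0$ is the strength of selection. We abbreviate $F_a=1+wa$ and $F_d=1+wd$.

Updating is death-birth. Each vertex $x$ is replaced at rate 1, and it takes the type of a neighbor $y$ chosen with probability proportional to $\omega_{xy}F_y$. The fixation probability $\rho_A$ is the probability that one $A$, placed uniformly at random in a population of $B$, takes over. We define $\rho_B$ likewise.

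Our undecidability results concern games with

$$
a>d,\qquad a+b<c+d. \tag{1}
$$

Thus a population of $A$ earns more than a population of $B$, but $B$ is risk dominant. Every Prisoner's Dilemma satisfies (1). The *donation game* with benefit-to-cost ratio $R$ has $(a,b,c,d)=(R-1,-1,R,0)$. It satisfies (1) for $R>1$, and it satisfies $3a+b>c+3d$ for $R>2$.

## 3 Limit Definitions

**Definition 1.** A *template* consists of an integer $E\ge1$, finitely many vertex classes, and a finite table of weights. For each $n$, put $t=2^{n^E}$ and take two disjoint sets of labels, of sizes $n$ and $t$. The graph $G_n$ is defined as follows.

- A vertex is a class together with a tuple of labels. The class fixes the length of the tuple, the set from which each entry is drawn, and which entries are equal.
- The weight between two vertices is $Cn^it^j$. The rational $C\ge0$ and the integers $i,j$ depend only on the two classes and on which of their labels coincide.

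We require that $G_n$ be connected for large $n$ and that its size $N$ tend to infinity. The template is *unweighted* if all weights are 0 or 1.

Complete graphs, stars, joined stars, windmills and island models are given by templates. Cycles and lattices are not. Templates are weighted versions, with two label sets, of the FI-graphs of Ramos and White (2019).

**Definition 2** (after Sample and Allen 2017). A statement about $G_n$ and $w$ holds *in the $wN$ limit* if, for every sufficiently large $n$, it holds for all sufficiently small $w>0$. It holds *in the $Nw$ limit* if, for every sufficiently small $w>0$, it holds for all sufficiently large $n$.

## 4 Example: Weakly Linked Groups

The following calculation is of a kind familiar from models with rare migration (Slatkin 1981; Hauert and Imhof 2012). In an isolated clique of $m$ individuals, of which $k$ have type $A$, the payoffs are

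$$
f_A=\frac{a(k-1)+b(m-k)}{m-1},\qquad f_B=\frac{ck+d(m-k-1)}{m-1}.
$$

The rate of $k\to k+1$, divided by the rate of $k\to k-1$, is

$$
\frac{F_A}{F_B}\cdot\frac{(k-1)F_A+(m-k)F_B}{kF_A+(m-k-1)F_B}=1+w\,\frac{m-2}{m-1}(f_A-f_B)+O(w^2).
$$

The product over $1\le k<m$ is the ratio $\rho_A^{(m)}/\rho_B^{(m)}$ of the fixation probabilities in the clique.

Now link such cliques by very light edges. An $A$ migrant enters a $B$ clique with relative fitness $F_a/F_d$, and a $B$ migrant enters an $A$ clique with relative fitness $F_d/F_a$. The ratio of the two conversion rates is therefore $r_m=(F_a/F_d)^2\rho_A^{(m)}/\rho_B^{(m)}$. Summing over $k$ gives

$$
\log r_m=\frac{wm}{2(m-1)}\bigl(m(a-d)+(m-2)(b-c)\bigr)+O(w^2). \tag{2}
$$

Under (1), pairs favor $A$ and large cliques favor $B$.

Call a collection of $L$ equally linked groups an *island*. If the conversion ratio is $r\ne1$, the number of $A$ groups performs a biased random walk. One $A$ group, or one $B$ group, takes over the island with probability

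$$
\varphi_A=\frac{1-r^{-1}}{1-r^{-L}},\qquad \varphi_B=r^{1-L}\varphi_A. \tag{3}
$$

When $w\to0$ first, $r^L$ is close to 1 and the effects of different islands add. When $L\to\infty$ first, $r^L$ tends to $\infty$ or 0. An island of pairs then tends to be $A$ if *some* neighbor is $A$, while an island of large cliques tends to be $A$ only if *all* its neighbors are. We will use such islands as logic gates.

## 5 Results

### 5.1 $wN$ Limit

Let $\rho_A'$ and $\rho_B'$ denote derivatives at $w=0$.

**Theorem 1.** *From a template one can compute linear forms in $a,b,c,d$, with coefficients in $\mathbb Q(n,t)$, that equal $\rho_A'$ and $\rho_B'$ for all large $n$.*

The corresponding fact for hitting times on FI-graphs is due to Ramos and White (2018).

*Proof.* Let $\pi_x$ be proportional to weighted degree, with $\sum_x\pi_x=1$. Allen et al. (2017, Eqs. (20) and (21) of the arXiv version), using Chen (2013), show that

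$$
\rho_A=\frac1N+w\int_0^\infty \mathbb E^\circ\Bigl[\sum_x\pi_x\xi_x\Bigl(f_x-\sum_{y,z}p_{xy}p_{yz}f_z\Bigr)\Bigr]ds+O(w^2). \tag{4}
$$

The expectation refers to the neutral process at time $s$, started from one uniformly placed $A$.

The bracket is a linear combination of monomials $\prod_{x\in Y}\xi_x$ with $1\le|Y|\le3$. Its coefficients sum to zero, because it vanishes when all individuals are $A$. By voter model duality, such a monomial has expectation $1/N$ times the probability that coalescing random walks from $Y$ have merged by time $s$. Hence $\rho_A'$ is obtained by replacing each monomial with $-\tau_Y/N$, where $\tau_Y$ is the mean merging time. These times are the unique solution of

$$
\tau_{\{x\}}=0,\qquad |Y|\,\tau_Y=1+\sum_{x\in Y}\sum_y p_{xy}\,\tau_{(Y\setminus\{x\})\cup\{y\}}\quad(|Y|=2,3).
$$

Permutations of the two label sets are automorphisms of $G_n$. For large $n$, the orbits of tuples of at most four vertices form a fixed finite list. Their sizes are computable polynomials in $n$ and $t$, as are the numbers of ways to extend a tuple into a given orbit. The equations thus reduce to a fixed nonsingular system over $\mathbb Q(n,t)$. Solving it and summing over orbits gives $\rho_A'$. Exchanging the strategies gives $\rho_B'$. ∎

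#### 5.1.1 Conditions for Success

Call a template and a game *nondegenerate* if neither $\rho_A'$ nor $\rho_A'-\rho_B'$ is the zero rational function.

**Corollary 2.** *Given a template and a rational game, one can decide whether they are nondegenerate. If they are, one can decide whether $\rho_A>1/N$, and whether $\rho_A>\rho_B$, in the $wN$ limit. For each template, at most two donation games are degenerate.*

*Proof.* Since $t$ outgrows every power of $n$, the eventual sign of a nonzero element of $\mathbb Q(n,t)$ is read from its leading coefficients, first in $t$ and then in $n$.

For donation games, $\rho_A'$ and $\rho_A'-\rho_B'$ are affine in $R$. At $R=0$, Eq. (4) gives

$$
\rho_A'=-\rho_B'=-\frac1N\sum_{x,y,z}\pi_xp_{xy}p_{yz}\tau_{\{x,z\}},
$$

which is negative for $N\ge3$. So each of the two functions vanishes for at most one $R$. ∎

### 5.2 $Nw$ Limit

An *instance* $(\Gamma,u)$ is a finite presentation of a group $\Gamma$ together with a word $u$ in its generators. We say that $u$ *survives* if some homomorphism from $\Gamma$ to a finite group sends $u$ to a nonidentity element. We use the following theorem of Slobodskoi (1981); see also Bridson and Wilton (2015).

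> No algorithm decides, given an instance, whether $u$ survives.

**Theorem 3.** *Let $\mathcal K$ be a compact set of games satisfying (1). There are $w_0>0$ and an algorithm that turns any instance into a template such that, for every game in $\mathcal K$ and every $0<w\le w_0$,*

$$
\lim_{n\to\infty}(N\rho_A,\;N\rho_B)=\begin{cases}(\infty,0)&\text{if $u$ survives,}\\ (0,\infty)&\text{otherwise.}\end{cases}
$$

*Moreover, either one of the following can be arranged.*

1. *For a given $\eta\in(0,1)$, the convergence is uniform over $N^{-1+\eta}\le w\le w_0$.*
2. *If $3a+b>c+3d$ throughout $\mathcal K$, the template is unweighted.*

The proof occupies Sections 5.2.1–5.2.4. We encode survival in a circuit, build a graph from the circuit, analyze an idealized process on its islands, and bound the error of the idealization.

#### 5.2.1 A Minimization Problem with a Gap

Let $S$ be the set of generators. After adding formal inverses and the corresponding relators, we may assume that $u$ and all relators are nonempty words without inverses. Let $k_0$ be their greatest length, and put

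$$
K=|S|+1,\qquad \delta=10^{-4}/k_0 .
$$

Write $[n]=\{1,\dots,n\}$ with $n\ge2$. Consider relations $X\subseteq[n]^3$ and $X_s\subseteq[n]^2$ for $s\in S$. They represent a multiplication table and left multiplication by the generators, but they may be multivalued. A *path* for a word $s_1\cdots s_k$ from $x_k$ to $x_0$ is a sequence with $(x_i,x_{i-1})\in X_{s_i}$ for each $i$. The relations are *admissible* if the following hold.

- **(C1)** Any values of any two coordinates can be completed to a triple in $X$. Any value of either coordinate can be completed to a pair in each $X_s$.
- **(C2)** For all $x,y,z$ there are $y',z',v$ with $(x,y,y'),(y',z,v),(y,z,z'),(x,z',v)\in X$.
- **(C3)** For all $s,y,z$ there are $y',z',v$ with $(y,y'),(z',v)\in X_s$ and $(y',z,v),(y,z,z')\in X$.
- **(C4)** For every relator and every $x$, there is a path for that relator from $x$ to $x$.
- **(C5)** For every $x$, there is a path for $u$ from $x$ to some $x'\ne x$.

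Enlarging the relations preserves admissibility, and the full relations are admissible. Let $W_1(n)$ be the least value of the *cost* $|X|+n\sum_s|X_s|$ over admissible relations.

**Lemma 4.** *If $u$ survives, then $W_1(n)\le Kn^2+O(n)$. Otherwise $W_1(n)\ge(K+\delta)n^2$ for every $n\ge2$.*

The proof forms a finite group from clusters of almost commuting permutations, an idea used by Kun and Thom (2019). A much deeper gap theorem, involving permutations alone, is due to Bowen et al. (2024a, b). The multiplication table makes our version elementary.

*Proof.* Suppose that $u$ has nontrivial image in a finite group $Q$. Identify $Q\times\mathbb Z/h\mathbb Z$, where $h=\lfloor(n-1)/|Q|\rfloor$, with a subset of $[n]$. Call the remaining elements *spare*; there are between 1 and $|Q|$ of them. Define every product involving a spare element to be one fixed spare element. Let each $s$ act by left multiplication on the group and fix the spare elements.

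The graphs of these operations satisfy (C2)–(C4) and have cost $Kn^2$. Adding $O(n)$ triples gives (C1). Adding to each $X_s$ the pairs (spare element, group identity) gives (C5). This proves the first claim.

Conversely, suppose that admissible relations have cost below $(K+\delta)n^2$. By (C1), $|X|\le(1+\delta)n^2$ and $|X_s|\le(1+\delta)n$. We show that $u$ survives. All random elements of $[n]$ below are independent and uniform.

*Step 1: rounding to permutations.* Consider a bipartite graph with $n$ vertices on each side, $n+e$ edges and no isolated vertex. On each side, at most $2e$ edges meet vertices of degree at least two. So at least $n-3e$ edges meet no other edge, and these extend to a permutation.

Applying this to each $X_s$ and to the sections of $X$, we obtain permutations $g_s$, permutations $x\mapsto x\cdot z$ (one for each $z$), and permutations $\lambda_x$ (one for each $x$). Each of the following fails with probability at most $3\delta$:

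- $g_s(x)$ is the only $v$ with $(x,v)\in X_s$;
- $x\cdot z$ is the only $v$ with $(x,z,v)\in X$;
- $\lambda_x(z)$ is the only $v$ with $(x,z,v)\in X$.

In particular, $\Pr[\lambda_x(z)\ne x\cdot z]\le6\delta$. For permutations $g,h$ define

$$
\operatorname{dist}(g,h)=\Pr[g(x)\ne h(x)],\qquad \operatorname{def}(g)=\Pr[g(y\cdot z)\ne g(y)\cdot z].
$$

The distance is invariant under composition on either side. Hence $\operatorname{def}(gh)\le\operatorname{def}(g)+\operatorname{def}(h)$ and $\operatorname{def}(g^{-1})=\operatorname{def}(g)$. Conditions (C2) and (C3) each consult four entries, whose arguments are uniform when computed with our permutations. Therefore

$$
\mathbb E_x\operatorname{def}(\lambda_x)\le12\delta,\qquad \operatorname{def}(g_s)\le12\delta. \tag{5}
$$

Let $\mathcal G$ be the set of permutations with $\operatorname{def}\le72\delta$.

*Step 2: clusters.* If $g$ fixes $y$ but not $y\cdot z$, then $g(y\cdot z)\ne g(y)\cdot z$. The pair $(y,\lambda_y(z))$ is uniform. So a permutation that fixes a fraction $\alpha$ of the points has $\operatorname{def}\ge\alpha(1-\alpha)-6\delta$. Applying this to $g^{-1}h$ gives

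$$
\operatorname{dist}(g,h)\le300\delta\quad\text{or}\quad\operatorname{dist}(g,h)\ge1-300\delta\qquad(g,h\in\mathcal G). \tag{6}
$$

The first alternative is therefore an equivalence relation on $\mathcal G$.

*Step 3: products.* Let $g$ be a product of two members of $\mathcal G$. Then

$$
\mathbb E_x\operatorname{dist}(g\lambda_x,\lambda_{g(x)})\le\operatorname{def}(g)+12\delta\le156\delta,
\qquad
\mathbb E_x\bigl[\operatorname{def}(\lambda_x)+\operatorname{def}(\lambda_{g(x)})\bigr]\le24\delta .
$$

By Markov's inequality, for some $x$ both quantities are at most three times these bounds. Then $\lambda_{g(x)}\lambda_x^{-1}$ belongs to $\mathcal G$ and is within $468\delta$ of $g$.

Define $[g][h]$ to be the class of any member of $\mathcal G$ within $468\delta$ of $gh$. Different choices give permutations within $1536\delta$ of each other, so the product is well defined by (6). Both bracketings of $[f][g][h]$ contain a member within $936\delta$ of $fgh$, so they agree. The identity and inverses are inherited from permutations. Thus the classes form a finite group.

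*Step 4: the homomorphism.* Send $s$ to $[g_s]$, as (5) allows. For a word of length $k\le k_0$, the permutation $g_{s_1}\cdots g_{s_k}$ is within $468k\delta<0.05$ of a member of $[g_{s_1}]\cdots[g_{s_k}]$. For all but a fraction $3k\delta$ of starting points, this permutation gives the endpoint of the only path for the word. By (C4) and (6), every relator maps to the identity. By (C5), $u$ does not. ∎

We next enlarge the gap by composition, as is standard for monotone minimization problems (Alekhnovich et al. 2001).

A *symmetric circuit* has nodes and wires specified by classes and equality patterns of labels in $[n]$, as in Definition 1. Its inputs are followed by alternating layers of AND and OR gates, ending in a single OR gate. Wires join consecutive layers, and every gate receives at least one wire. Each input has a cost, which is a nonnegative power of $n$ determined by its class.

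**Lemma 5.** *Given an instance and an integer $\Lambda\ge1$, one can compute integers $j,\kappa\ge1$ and a symmetric circuit with $O(n^{3j})$ inputs and $4j$ layers of gates, with the following property. For large $n$, the least total cost $W$ of a set of inputs accepted by the circuit satisfies*

$$
W\le\kappa n^{2j}/\Lambda\quad\text{if $u$ survives},\qquad W\ge\Lambda\kappa n^{2j}\quad\text{otherwise}.
$$

*Proof.* Take an input of cost 1 for each possible member of $X$, and an input of cost $n$ for each possible member of each $X_s$. Admissibility is an AND, over the conditions and their universal variables, of an OR, over witnesses, of an AND of inputs. Add a final OR gate with a single wire. This gives a symmetric circuit with four layers of gates and least cost $W_1$.

Now replace each input by the output of its own copy of this circuit, multiplying the costs in the copy by the cost of the replaced input. The copies have disjoint inputs, so least costs multiply. With $j$ levels we obtain $W=W_1^j$. Choose $j$ so large that some integer $\kappa$ satisfies

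$$
\Lambda(K+\delta/2)^j\le\kappa\le(K+\delta)^j/\Lambda,
$$

and apply Lemma 4. ∎

#### 5.2.2 The Graphs

Lemma 6 below provides $w_0\le1$ and integers $m,\gamma$ that depend only on $\mathcal K$. Apply Lemma 5 with $\Lambda=4\gamma^2$, and put $D=4j+1$. We form a network of *sites*. Each site $i$ has a layer $\ell(i)$, a preferred type and a size.

| Site | Layer | Prefers | Size |
|---|---|---|---|
| $U$ | 0 | $A$ | $\kappa n^{2j}$ |
| $V$ | 0 | $B$ | 1 |
| input of the circuit | 1 | $B$ | its cost |
| AND gate | $\ell=2,4,\dots,D-1$ | $B$ | $n^{3j+\ell}$ |
| OR gate | $\ell=3,5,\dots,D$ | $A$ | $n^{3j+\ell}$ |

The wires become undirected edges, and we make three additions.

- Join $U$ to every input.
- Join $V$ to the output gate.
- Add an AND gate $Z$ in layer 2, joined to $U$, $V$ and every input.

The *predecessors* and *successors* of a gate are its neighbors in lower and higher layers, respectively. No edge lies within a layer, and every site outside layer 0 has a neighbor in a lower layer. The successors of an AND gate are OR gates, and conversely.

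Fix an integer $J\ge1$. Site $i$ becomes an island of

$$
L_i=n^{J+1}\operatorname{size}(i)+1
$$

groups, one of which is its *gateway*. Let $M$ be the number of sites and $H=\sum_iL_i$ the number of groups. Then $H=O(n^{J+E_0})$ for a computable $E_0$ independent of $J$. Choose $E$ so that $n^E\ge H^3$ for large $n$, and set

$$
p=2D+1,\qquad q=2p+2D+1,\qquad \Delta_i=t^{\,q-\ell(i)} .
$$

**Weighted construction.** A group is a clique of size 2 if its site prefers $A$, and of size $m$ otherwise. Its internal weights are equal and sum to $\Delta_i$ at each vertex. Individuals in different groups of the same island are joined with weight $t^p$. Each gateway has one designated individual, and the designated individuals of adjacent sites are joined with weight 1.

**Unweighted construction** (used when $3a+b>c+3d$ on $\mathcal K$). A group is a star with a hub and $\Delta_i$ leaves. The gateway hubs of adjacent sites are joined by an edge. Each ordered pair of distinct hubs in an island is joined by $t^p$ *connectors*, each with $m$ new vertices. If the site prefers $A$, a connector is a path from one hub to the other. Otherwise it is a clique, all of whose vertices are adjacent to both hubs.

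Both constructions are templates, computable from the instance.

In either case we will approximate the process by a *group chain*, in which each group has a single type. A $B$ group in island $i$ becomes $A$ at rate

$$
\Delta_i^{-1}\Bigl(t^p\hat\alpha_i\,\#\{A\text{ groups in its island}\}+\check\alpha_i\,\#\{A\text{ gateways of other islands joined to it}\}\Bigr). \tag{7}
$$

The reverse rate has the same form, with constants $\hat\beta_i,\check\beta_i$ defined by exchanging the strategies. For cliques of size $m_i$, the constants are

$$
\check\alpha_i=(F_a/F_d)\rho_A^{(m_i)},\qquad\hat\alpha_i=m_i^2\check\alpha_i .
$$

For stars, they are

$$
\check\alpha_i=(F_a/F_d)\rho_A^*,\qquad\hat\alpha_i=2\chi_A\rho_A^* .
$$

Here $\rho_A^*$ is the fixation probability of an $A$ hub in the isolated star. To define $\chi_A$, hold the two hubs of a connector at types $A$ and $B$, with fitnesses $F_a$ and $F_d$. Then $F_d\chi_A$ is the stationary mean of the total fitness of those $A$ vertices of the connector that are adjacent to the $B$ hub.

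**Lemma 6.** *There are $m,\gamma,w_0$ and $C$, depending only on $\mathcal K$, such that the following hold for $0<w\le w_0$. All fitnesses lie in $[\frac12,\frac32]$. The four constants lie in $[1/C,C]$, and $|\log(\check\alpha_i/\check\beta_i)|\le Cw$. The ratio $r_i=\hat\alpha_i/\hat\beta_i$ satisfies*

$$
2w/\gamma\le\pm\log r_i\le\gamma w/2,
$$

*with the plus sign exactly when $i$ prefers $A$. Also, an isolated star with $\Delta$ leaves is absorbed in mean time at most $C(1+\log\Delta)$.*

*Proof.* For cliques the claims follow from (1), (2) and compactness.

In a star, let $y$ be the fraction of leaves that differ from the hub. The hub flips at rate at most $3y$. If the hub is held fixed, the time integral of $y$ has mean at most 1. By Jensen's inequality, from any state the hub never flips again with probability at least $e^{-3}$. So its flips divide the process into at most $e^3$ periods on average. Until absorption, each period has conditional mean length at most $1+\log\Delta$, which bounds the mean time for all leaves to update. This gives the time bound.

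The average of the hub's type and the frequency of $A$ among the leaves has drift $O(wy)$. The total integral of $y$ has mean at most $e^3$. Hence $\rho_A^*$ and $\rho_B^*$ are $\frac12+O(w)$, uniformly in $\Delta$. It remains to estimate $\chi_A/\chi_B$.

For a path, the recurrent states have $k$ vertices of type $A$ followed by $m-k$ of type $B$. Away from the ends, $k$ increases and decreases at the respective rates

$$
\frac{1+w(a+b)/2}{2+w(a+b)/2+wd},\qquad \frac{1+w(c+d)/2}{2+w(c+d)/2+wa}.
$$

Up to factors $1+O(w)$, the numbers $\chi_A$ and $\chi_B$ are the stationary probabilities of $k=m$ and $k=0$. Detailed balance gives

$$
\partial_w\log(\chi_A/\chi_B)\big|_{w=0}=\tfrac m4(3a+b-c-3d)+O(1).
$$

For a clique connector, let $k$ count its $A$ vertices. At $w=0$, both $k\to k+1$ and its reverse have rate $(m-k)(k+1)/(m+1)$, so $k$ is uniform in stationarity. The logarithm of the ratio of these two rates has derivative

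$$
g(k/m)+O\Bigl(\frac1{k+1}+\frac1{m-k}\Bigr),\qquad g(x)=(a-c)x+(b-d)(1-x).
$$

To first order, the stationary weights are therefore proportional to $1+w\psi_k$, where $\psi_k=m\int_0^{k/m}g+O(\log m)$. Up to factors $1+O(w)$, the numbers $\chi_A$ and $\chi_B$ are the means of $k$ and $m-k$. With $k$ uniform, we obtain

$$
\begin{aligned}
\partial_w\log(\chi_A/\chi_B)\big|_{w=0}&=4\operatorname{Cov}(k/m,\psi_k)+O(1)\\
&=2m\int_0^1x(1-x)g(x)\,dx+O(\log m)\\
&=\tfrac m6(a+b-c-d)+O(\log m).
\end{aligned}
$$

For large $m$, the two derivatives have the required signs and dominate the contribution of the star, uniformly on $\mathcal K$. Fix such an $m$, then take $w_0$ small and $\gamma$ large. ∎

#### 5.2.3 The Network of Islands

From now on, $n$ is large and $n^{-J}\le w\le w_0$. Put

$$
\mu=wn^{J+1}\ge n .
$$

Constants may depend on $\mathcal K$ and on the template, but not on $n$, $w$ or the game. The symbol $\Theta$ denotes a bound of the form $\exp(CH^2)$, with $C$ varying from line to line. Since $t\ge2^{H^3}$, we have $\Theta/t\le e^{-H^2}$ for large $n$.

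Define $\alpha_i=\check\alpha_i\varphi_A$ and $\beta_i=\check\beta_i\varphi_B$, using (3) with $r=r_i$ and $L=L_i$. By Lemma 6, the larger of the two corresponds to the preferred type and lies in $[w/C,C]$. Moreover, $\theta_i=|\log(\alpha_i/\beta_i)|$ satisfies

$$
\mu\operatorname{size}(i)/\gamma\le\theta_i\le\gamma\mu\operatorname{size}(i). \tag{8}
$$

In the *network chain*, each site has a type $\xi_i$. Let $k_i^1$ and $k_i^0$ count its neighbors of each type. With time measured in units of $t^q$, site $i$ flips

$$
0\to1\ \text{ at rate }t^{\ell(i)}\alpha_ik_i^1,\qquad 1\to0\ \text{ at rate }t^{\ell(i)}\beta_ik_i^0. \tag{9}
$$

We repeatedly use Dynkin's formula: the mean change in $f$ up to a stopping time equals the mean time integral of $\mathcal Lf$, where $\mathcal L$ is the generator.

**Lemma 7.** *From any state with $\xi_U=\xi_V$, the network chain fixes on that type with probability at least $1-\Theta/t$. From any state, its mean absorption time is at most $\Theta$.*

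*Proof.* Let $\nu\ge e^{-CH}$ be the least of all $\alpha_i$ and $\beta_i$.

Suppose that $\xi_U=\xi_V$, and stop at absorption or at the first flip in layer 0. Choose a site of the other type in the lowest possible layer $\ell$. Until the next flip in layers $\le\ell$, it flips at rate at least $\nu t^\ell$, while those layers have total rate at most $CM^2t^\ell$. That next flip therefore comes after mean time at most $1/(\nu t)$, and it is the chosen flip with probability at least $\nu/(CM^2)$.

Repeat this choice after each such flip. A run of $M$ successes gives absorption, so the mean stopping time is at most $\Theta/t$. Layer 0 flips at rate at most $CM$, which proves the first claim.

Now suppose that $\xi_U\ne\xi_V$. Before the first flip in layer 0, let $T_1$ and $T_2$ be the mean times spent with $\xi_Z=\xi_V$ and with $\xi_Z\ne\xi_V$. In the former states $U$ flips at rate at least $\nu$, so $\nu T_1\le1$. Dynkin's formula for the type of $Z$ gives $t^2(\nu T_2-CMT_1)\le1$. Thus $T_1+T_2\le\Theta$.

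If $T$ is the largest mean absorption time, the two cases give $T\le\Theta+(\Theta/t)T$. This proves the second claim. ∎

**Lemma 8.** *Start from any state with $\xi_U=1$ and $\xi_V=0$, and let $P$ be the probability that $V$ flips before $U$. If $u$ survives, then $P\ge1-e^{-n}$. Otherwise $P\le e^{-n}$.*

*Proof.* Let $\mathbf P$ be the mean occupation measure up to the first flip in layer 0, normalized to have mass 1, and let $\mathbf E$ be its expectation. Then

$$
\frac P{1-P}=\frac{\alpha_V\,\mathbf Ek_V^1}{\beta_U\,\mathbf Ek_U^0}. \tag{10}
$$

The mean time to that flip is at least $1/(CM)$. So Dynkin's formula gives

$$
|\mathbf E\,\mathcal Lf|\le CM\qquad\text{whenever }0\le f\le1. \tag{11}
$$

*Step 1: the gates are correct.* Let $i$ be a gate, and let $\mathcal E$ be an event determined by lower layers. Apply (11) to $f=\mathbf 1_{\mathcal E}\,\xi_i$ and divide by $t^{\ell(i)}$. Lower layers are slower by a factor of at least $t$, so

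$$
\bigl|\alpha_i\mathbf E[\mathbf 1_{\mathcal E}(1-\xi_i)k_i^1]-\beta_i\mathbf E[\mathbf 1_{\mathcal E}\,\xi_ik_i^0]\bigr|\le CM^2/t. \tag{12}
$$

First let $\mathcal E$ be the event that some predecessor has the type preferred by $i$. We obtain

$$
\mathbf P(\text{some predecessor has the type preferred by $i$, but $i$ does not})\le Me^{-\theta_i}+\Theta/t. \tag{13}
$$

Next let $i$ be an AND gate, and let $\mathcal E$ be the event that all its predecessors equal 1. On $\mathcal E$ we have $k_i^1\ge1$, and $k_i^0$ counts only successors. If $\xi_i=1$, each successor $i'$ of type 0 is an OR gate in the situation of (13). Hence (12) gives

$$
\mathbf P(\mathcal E,\ \xi_i=0)\le e^{\theta_i}\sum_{i'\text{ successor of }i}Me^{-\theta_{i'}}+\Theta/t. \tag{14}
$$

The same bound holds for OR gates with the types exchanged.

By (8), $\theta_i\ge\mu n^{3j+2}/\gamma$ and $\theta_{i'}-\theta_i\ge\mu n^{3j+2}$. Sum (13) and (14) over all gates. Outside an event of $\mathbf P$-probability at most

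$$
\varepsilon=\exp(-\mu n^{3j+1}),
$$

every gate equals the AND or OR of its predecessors. Here we used $\mu n^{3j+1}\le H$, which gives $\Theta/t\ll\varepsilon$.

When all gates are correct, $\xi_Z=0$ and the output gate gives the value of the circuit, because $\xi_V=0$. Therefore

$$
\tfrac12\le\mathbf Ek_U^0\le M,\qquad \bigl|\mathbf Ek_V^1-\mathbf P(\text{the circuit accepts})\bigr|\le2\varepsilon. \tag{15}
$$

*Step 2: the inputs.* For a set $I$ of inputs, let $\xi_I=\prod_{i\in I}\xi_i$ and $v(I)=\mathbf E\xi_I$. Applying (11) to $\xi_I$ gives

$$
\Bigl|\sum_{i\in I}\Bigl(\alpha_i\mathbf E[(1-\xi_i)\xi_{I\setminus\{i\}}k_i^1]-\beta_i\mathbf E[\xi_Ik_i^0]\Bigr)\Bigr|\le CM/t .
$$

Every input satisfies $1\le k_i^1\le M$ and $1-\xi_Z\le k_i^0\le M$, and it has $\alpha_i=e^{-\theta_i}\beta_i$. For nonempty $I$, division by $\sum_{i\in I}\beta_i$ yields

$$
\min_{i\in I}\frac{e^{-\theta_i}}{M+1}v(I\setminus\{i\})-\varepsilon\le v(I)\le\max_{i\in I}Me^{-\theta_i}v(I\setminus\{i\})+2\varepsilon .
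$$

Since $Me^{-\theta_i}\le\frac12$, induction on $|I|$ gives

$$
\prod_{i\in I}\frac{e^{-\theta_i}}{M+1}-2\varepsilon\le v(I)\le\prod_{i\in I}\bigl(Me^{-\theta_i}\bigr)+4\varepsilon. \tag{16}
$$

*Step 3: comparison of the two rates.* Put $Y=\mu\kappa n^{2j}$. By (8), (10) and (15),

$$
\frac P{1-P}=e^{\theta_U+O(\mu)}\,\mathbf Ek_V^1,\qquad Y/\gamma\le\theta_U\le\gamma Y. \tag{17}
$$

If $u$ survives, apply (16) to a cheapest accepted set. Since $M+1\le e^{\theta_i}$, the circuit accepts with probability at least

$$
e^{-2\gamma\mu W}-2\varepsilon\ge e^{-Y/(2\gamma)}-2\varepsilon .
$$

Thus $P/(1-P)\ge e^{Y/(2\gamma)-O(\mu)}\ge e^n$.

Otherwise every accepted set $I$ has $\sum_{i\in I}\theta_i\ge\mu W/\gamma\ge4\gamma Y$. Since $Me^{-\theta_i/2}\le1/M$, Eq. (16) gives $v(I)\le e^{-2\gamma Y}M^{-|I|}+4\varepsilon$. Summing over accepted sets, the circuit accepts with probability at most

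$$
(1+1/M)^Me^{-2\gamma Y}+2^{O(n^{3j})}\varepsilon\le3e^{-2\gamma Y}.
$$

Thus $P/(1-P)\le e^{-\gamma Y+O(\mu)}\le e^{-n}$. ∎

#### 5.2.4 Separation of Time Scales

It remains to compare the death-birth process with the network chain.

**Lemma 9.** *Let $\bar{\mathcal L}$ generate a finite chain with absorbing states $\mathbf 0,\mathbf 1$ and mean absorption time at most $T$. Let $\bar h$ be its probability of absorption at $\mathbf 1$.*

*Let $\mathcal L$ generate another finite chain, and let $\pi$ map a set $\mathcal S$ of its states to states of the first chain. Suppose that it reaches $\pi^{-1}\{\mathbf 0,\mathbf 1\}$ almost surely, and stop it there. Let $h$ be the probability of stopping in $\pi^{-1}(\mathbf 1)$.*

*Let $\sigma,\tau>0$ satisfy $\sigma T\ge1$ and $\zeta:=\sigma^2\tau T\le\frac1{10}$. Assume the following.*

- *(a) Some function $g$ with values in $[0,\tau]$ satisfies $\mathcal Lg\le\sigma\tau-\mathbf 1_{\mathcal S^c}$.*
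- *(b) Each function $f$ on the first chain with values in $[0,1]$ has a lift $\hat f$ with values in $[-\zeta,1+\zeta]$. On $\mathcal S$, it satisfies $|\hat f-f\circ\pi|\le\zeta$ and $|\mathcal L\hat f-(\bar{\mathcal L}f)\circ\pi|\le\sigma^2\tau$. Off $\mathcal S$, it satisfies $|\mathcal L\hat f|\le\sigma$.*

*Then $h$ is within $7\zeta$ of the lift of $\bar h$, and the mean stopping time is at most $3T$.*

*Proof.* Write the mean times spent off and on $\mathcal S$ as $x/\sigma$ and $yT$. Apply Dynkin's formula to $g$, and to the lift of the first chain's mean absorption time divided by $T$. Since $\sigma\tau\le\zeta$, we get

$$
(1-\zeta)x\le\zeta(1+y),\qquad(1-\zeta)y\le1+2\zeta+x .
$$

These imply $y\le2$ and $x\le4\zeta$, which gives the time bound. Dynkin's formula for the lift of $\bar h$ bounds the error by $\zeta+x+\zeta y\le7\zeta$. ∎

We will verify the hypotheses as follows. Suppose that a simpler generator $\mathcal L_0$ is absorbed in $\mathcal S$ in mean time at most $\tau$, and that its rates differ from those of $\mathcal L$ by at most $\sigma$ in total. Let $g$ be its mean absorption time, and let $\hat f$ be the mean of $f\circ\pi$ at its absorption. We call this the *standard lift*. Then only the bound on $\mathcal L\hat f-(\bar{\mathcal L}f)\circ\pi$ needs checking.

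**Lemma 10.** *Let $h_A(i)$ be the probability that $A$ fixes in the network chain when only site $i$ starts with type $A$. In both constructions,*

$$
C^{-1}\sum_iL_i\alpha_ih_A(i)-\Theta/t\le N\rho_A\le C\sum_iL_i\alpha_ih_A(i)+\Theta/t. \tag{18}
$$

*The same holds for $B$, with $\beta_i$ in place of $\alpha_i$.*

*Proof.* We return to the original time units.

*From groups to islands.* Let $\mathcal L$ be the group chain, and let $\mathcal L_0$ omit the gateway terms in (7). Under $\mathcal L_0$, the islands perform the random walks of Section 4 and are absorbed in mean time at most $\tau=\Theta t^{q-p}$. The omitted rates total at most $\sigma=\Theta t^{D-q}$. When every island has a single type, $\mathcal L$ applied to the standard lift gives exactly the network generator, by (3).

Lemma 7 allows $T=\Theta t^q$, so $\zeta=\Theta t^{2D-p}=\Theta/t$. By Lemma 9, one $A$ group in island $i$ fixes with probability within $\Theta/t$ of $(\alpha_i/\check\alpha_i)h_A(i)$. Also, the group chain has mean absorption time at most $\Theta t^q$.

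For the two remaining comparisons, $\mathcal S$ is the set of states in which every group has a single type. At any vertex of a group, the weight leaving the group, divided by the weight inside it, is at most $s=CHt^{p+D-q}$. We use

$$
\sigma=\Theta t^{p+D-q},\qquad\tau=\Theta,\qquad T=\Theta t^q,
$$

so that $\zeta=\Theta t^{2p+2D-q}=\Theta/t$.

*From individuals to groups: weighted case.* Let $\mathcal L_0$ describe isolated cliques. Each payoff and each flip rate differs from its isolated value by $O(s)$. On $\mathcal S$, a $B$ individual $x$ in island $i$ flips at rate

$$
\frac{F_a}{F_d\Delta_i}\sum_y\omega_{xy}\xi_y+O(s^2),
$$

and symmetrically for $A$. The standard lift therefore reproduces (7), with total error $O(Hs^2)$. Apply Lemma 9 and sum over the positions of the mutant to obtain (18).

*From individuals to groups: unweighted case.* Let $\mathcal L_0$ describe isolated stars. By Lemma 6, their mean absorption time is $O(H\log t)\le\Theta$. On functions of the stars alone, $\mathcal L$ and $\mathcal L_0$ differ only in the hub rates, each by $O(s)$. This gives (a). Let $f_0$ be the standard lift of $f$. It must be corrected, because the connectors keep fluctuating on $\mathcal S$.

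Let $z$ be the vector of hub types. In the state where every star has the type of its hub, let $\nabla_x(z)$ be the change in $f_0$ when hub $x$ flips. Write $\Delta_x$ for the number of leaves of $x$. For a connector $e$ at $x$, let $\chi_{e,x}$ be the total fitness of its vertices that are adjacent to $x$ and of the opposite type, divided by $F_a$ or $F_d$ according to the type of $x$. On $\mathcal S$, the connectors contribute

$$
\sum_x\sum_{e\text{ at }x}\frac{\nabla_x(z)}{\Delta_x}\chi_{e,x}
$$

to $\mathcal Lf_0$, and the gateway edges contribute the gateway terms of (7). The total error is $O(Hs^2)$.

Let $\mathcal L_e^z$ be the generator of $e$ when its hubs are frozen, with fitnesses $F_a$ or $F_d$. It has $2^m$ states and one closed class, and its nonzero rates are bounded below. Hence there is a uniformly bounded solution of

$$
\mathcal L_e^z\psi_{e,x}=\bar\chi_{e,x}-\chi_{e,x},
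$$

where the bar denotes the stationary mean. This mean is 0 if the hubs agree, and it is $\chi_A$ or $\chi_B$ otherwise. Put

$$
\hat f=f_0+f_1,\qquad f_1=\sum_x\sum_{e\text{ at }x}\frac{\nabla_x(z)}{\Delta_x}\psi_{e,x}.
$$

The function $f_1$ does not depend on the leaves. It is $O(Hs)$, and $\mathcal Lf_1=O(H^2s)$ everywhere. On $\mathcal S$, hubs flip at total rate $O(Hs)$, and their fitnesses are within $O(s)$ of the frozen values. So on $\mathcal S$, adding $\mathcal Lf_1$ replaces each $\chi_{e,x}$ by $\bar\chi_{e,x}$, with total error $O(H^2s^2)$. The result is the generator (7), which verifies (b).

Once all stars share a type, each connector acquires that type in mean time $O(1)$. Meanwhile it flips an adjacent hub $x$ at rate $O(1/\Delta_x)$. So the shared type fixes with probability $1-O(Hs)$.

Finally, we sum over the positions of the mutant.

- By the estimate just given, mutants in connectors contribute $O(Hs)$ in total.
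- A mutant at a hub contributes $\rho_A^*$ times the fixation probability of its group, up to $\Theta/t$.
- A mutant at a leaf of $x$ reaches the hub with probability at most $3/\Delta_x$. Apply Lemma 9 at that moment. All the leaves of $x$ together contribute at most three times the fixation probability of the group, plus $\Theta/t$.

This proves (18). ∎

*Proof of Theorem 3.* By Lemma 7, sites outside layer 0 contribute at most $\Theta/t$ to (18), for either strategy. By (8), $L_V\alpha_V$ and $L_U\beta_U$ are at most $CHe^{-n/\gamma}$, which tends to zero. On the other hand, $L_U\alpha_U$ and $L_V\beta_V$ lie between $n/C$ and $CH$.

Both $h_A(U)$ and $h_B(V)$ refer to initial states with $\xi_U=1$ and $\xi_V=0$. If $u$ survives, Lemmas 7 and 8 give $h_A(U)\ge1-2e^{-n}$ and $h_B(V)\le2e^{-n}$. Otherwise these two bounds are exchanged. Since $H$ is polynomial in $n$, the stated limits follow, uniformly for $n^{-J}\le w\le w_0$.

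For part 2, use the unweighted construction with $J=1$. For part 1, use the weighted construction, in which $N\le mH=O(n^{J+E_0})$, and choose $J$ with $(1-\eta)(J+E_0)<J$. Then $N^{-1+\eta}\ge n^{-J}$ for large $n$. ∎

#### 5.2.5 Conditions for Success

**Corollary 11.** *Fix a game satisfying (1). No algorithm decides from a template whether $\rho_A>\rho_B$ in the $Nw$ limit, and none decides whether $\rho_A>1/N$ in that limit. If $3a+b>c+3d$, this remains true for unweighted templates.*

*Proof.* For the templates of Theorem 3, each condition holds exactly when $u$ survives. Apply Slobodskoi's theorem. ∎

**Corollary 12.** *Fix $1<R_1<R_2$. No algorithm distinguishes templates on which cooperation is favored in the $Nw$ limit for all $R\in[R_1,R_2]$ from templates on which defection is favored for all such $R$. If $R_1>2$, this remains true for unweighted templates.*

*Proof.* Apply Theorem 3 to this compact set of donation games. ∎

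**Corollary 13.** *Consider nondegenerate pairs consisting of an unweighted template and a donation game with $R\in\{3,4,5\}$. On these pairs, both conditions for success are decidable in the $wN$ limit and undecidable in the $Nw$ limit.*

*Proof.* Decidability is Corollary 2. Given an instance, apply Theorem 3 to the three games. By Corollary 2, we can find one of them that is nondegenerate for the resulting template. Either $Nw$ condition for this pair determines whether $u$ survives. ∎

## 6 Discussion

In a well-mixed population, Sample and Allen (2017) found that the order of limits changes one condition for success and leaves the other intact. On the graph families studied here, it changes whether the conditions can be computed at all. Weak selection taken first involves at most three ancestral lineages, and symmetry reduces these to finitely many cases. When the population grows first, fixation can depend on a simultaneous fluctuation of many islands, and the most likely such fluctuation need not be symmetric.

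The obstruction does not come from borderline games. In Theorem 3, one strategy fixes far more often than a neutral mutation and the other far less often, throughout a prescribed compact set of games. By Corollary 12, a critical benefit-to-cost ratio for the $Nw$ limit cannot even be roughly approximated by a general algorithm. For weighted graphs the obstruction also extends to joint limits: part 1 of Theorem 3 covers each scaling $w=N^{-\alpha}$ with $0<\alpha<1$.

Exact calculation on large graphs does not resolve the difficulty. Fix a rational game in $\mathcal K$ and a rational $w\le w_0$. For our templates, the sign of $\rho_A-\rho_B$ is computable for each $n$ and is eventually constant. The population size at which it settles therefore has no computable bound in terms of the template.

Our results have limits. We have treated death-birth updating with averaged payoffs, and games in which efficiency conflicts with risk dominance. We have not decided the degenerate cases of the $wN$ limit. Both constructions rely on an extreme separation of time scales, supplied by the parameter $t$ through either edge weights or vertex degrees. They say nothing against tractability for regular graphs, lattices, or templates that do not involve $t$. Any computable theory of the $Nw$ limit must impose some restriction on the graphs, and it remains open how mild that restriction can be.
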